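\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\HH}{\mathscr H}
\newcommand{\EE}{\mathcal E}
\newcommand{\VV}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{Order Invariance of Strong Symmetric Competition:\\ Strongly Balanced and Perfect Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a homogeneous all-to-all Lotka--Volterra network, the type of competition outcome does not depend on the interaction order. We determine how far this invariance extends when neurons compete in overlapping groups, the hyperedges of an arbitrary hypergraph. Interactions are symmetric, and lateral inhibition exceeds self-inhibition. The stable winner sets are the same at every order, for all inputs and all couplings in a subadditive class, if and only if the hypergraph is strongly balanced, that is, every odd cycle has at least two chords. On any other hypergraph, additive inhibition of any strength lets competitors coexist stably for suitable inputs, starting at an order logarithmic in the cycle length, the degree and the spread of the weights. On graphs, the vector chromatic number gives the critical order for large weights. A second boundary concerns the outcomes that maximize the potential. They have at most one winner per group, for all orders, inputs and weights, if and only if the hypergraph is perfect. Finally, when degrees, group sizes, weights, inputs and initial rates lie in fixed positive ranges, the order-$t$ dynamics solves the fractional packing problem of the hypergraph with relative error $O(1/\log t)$, independently of the number of neurons.
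\end{abstract}

\section{Introduction}

A winner-take-all (WTA) circuit chooses one unit from a group by mutual inhibition. Many selection tasks involve several groups at once, and the groups overlap. In an assignment problem, for instance, a unit competes both in its row and in its column. The groups form a hypergraph, and the circuit succeeds if each hyperedge is left with at most one winner. When inhibition acts through products of several firing rates, one would like to know whether the circuit still behaves as its pairwise version does.

The pairwise Lotka--Volterra (LV) model is well understood. Fukai and Tanaka \cite{FT} showed that in an all-to-all network the ratio $k$ of lateral inhibition to self-inhibition separates three regimes: winner-share-all (WSA) for $k<1$, WTA for $k=1$, and variant WTA (VWTA) for $k>1$, where the single winner may depend on the initial state. Symmetric networks have a Lyapunov function \cite{CG}, and their stable active sets are described by positive definiteness \cite{HSS}. On a graph with $k>1$, stable winners form an independent set. This is the dynamical side of the Motzkin--Straus theorem \cite{MS,Bomze}. Zheng \cite{Zheng} studied the row-and-column network.

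For higher-order interactions the evidence points in two directions. Gibbs, Levin and Levine \cite{GLL} studied their effect on coexistence in random communities, Cui et al.\ \cite{Cui} gave tensor conditions for equilibria, and \c{C}elik et al.\ \cite{Celik} showed that freely chosen higher-order terms can stabilize coexistence for any pairwise sign pattern. On the other hand, Zhao, Cui, Zhang, Du and Zheng \cite{Zhao} found that the three regimes of \cite{FT} persist at every interaction order. They proposed that the outcome is largely insensitive to both the order and the coupling structure. Their theorems concern the tensor whose off-diagonal entries are all equal, which describes a single group containing every neuron. The role of the structure was therefore left open.

Extremal graph theory suggests that the structure should matter. Erd\H{o}s conjectured that, for a given independence number, disjoint cliques minimize the number of $t$-cliques, as they do for $t=2$. Nikiforov \cite{Nik} disproved this with a blow-up of the pentagon; see also \cite{Das}. We show that odd cycles are what obstructs invariance in competitive dynamics, and we identify the ones that do so. All tensors in this paper are supersymmetric, and in (i)--(iii) lateral inhibition exceeds self-inhibition. The contributions are the following.
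\begin{enumerate}
\item[(i)] The stable winner sets are independent of the order, for all inputs and all subadditive couplings, exactly on strongly balanced hypergraphs (Theorem~\ref{thm:main}). There almost every trajectory ends with at most one winner per hyperedge. The condition is already necessary for any single additive coupling, and it can be tested in polynomial time.
\item[(ii)] For additive couplings on any hypergraph, the family of attainable winner sets grows with the order, and a rank condition describes its limit (Theorem~\ref{thm:rank}). For a connected nonbipartite graph with large weights, the critical order is $2+\log_2\frac{\chi-1}{\chi-2}$, where $\chi$ is the vector chromatic number (Theorem~\ref{thm:graph}).
\item[(iii)] The maximizers of the potential have at most one winner per hyperedge, for all orders, inputs and weights, exactly on perfect hypergraphs (Theorem~\ref{thm:perfect}). This is a weighted Motzkin--Straus theorem of arbitrary degree.
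\item[(iv)] When degrees, hyperedge sizes, weights, inputs and initial rates lie in fixed positive ranges, every trajectory reaches a nearly optimal fractional packing at high order (Theorem~\ref{thm:select}). Thus the order can decide who wins even when it does not change the list of stable outcomes.
\end{enumerate}

Section~\ref{sec:pre} gives the model and two combinatorial propositions. Sections~\ref{sec:main}--\ref{sec:app} prove (i)--(iv) in turn. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:con} concludes.

\section{PRELIMINARIES}\label{sec:pre}

We first recall two classes of hypergraphs. We then define the model and collect the tools for its analysis.

\subsection{Hypergraphs, Cycles and Packings}

Let $\HH=(\VV,\EE)$ with $\VV=\{1,\dots,n\}$. Hyperedges may have any sizes of at least two, and every node lies in a hyperedge. The maximum number of hyperedges through a node is $\Delta$. A \emph{face} is a nonempty subset of a hyperedge, and two distinct nodes are \emph{adjacent} if they form a face. A set is \emph{independent} if it contains no adjacent nodes, and \emph{dominating} if every node outside it is adjacent to a node in it.

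For $x\in\R^n$ and $S\subseteq\VV$, write $x(S)=\sum_{i\in S}x_i$. Let $\one_S$ be the indicator vector of $S$, and let $\R^S$ be the space of vectors that vanish outside $S$. The hyperedges that are contested within $S$, and the nodes that contest them, are
\[
\EE_S=\{e\in\EE:|e\cap S|\ge2\},\qquad S^\circ=\bigcup_{e\in\EE_S}(e\cap S).
\]

\begin{definition}[\cite{CHI,CR,CCV}]
A \emph{cycle} of length $\ell\ge2$ consists of distinct nodes $i_1,\dots,i_\ell$ and distinct hyperedges $e_1,\dots,e_\ell$ with $i_s,i_{s+1}\in e_s$, indices taken modulo $\ell$. A \emph{chord} is a pair $(i_u,e_s)$ with $i_u\in e_s$ and $u\notin\{s,s+1\}$. The hypergraph is \emph{strongly balanced} if every cycle of odd length has at least two chords.
\end{definition}

Examples are a single hyperedge, any family whose members are pairwise nested or disjoint, and the rows and columns of an array. A graph is strongly balanced exactly when it is bipartite. The incidence matrices of this class are also called strongly unimodular, and they can be recognized in polynomial time \cite{CHI,CR}.

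\begin{definition}
The \emph{packing polytope} of $\HH$ is $P=\{x\ge0:x(e)\le1\text{ for all }e\in\EE\}$. The hypergraph is \emph{perfect} if all vertices of $P$ are integral. For $b\ge0$, put
\[
\nu^*(b)=\max_{x\in P}b^\top x,\qquad \nu(b)=\max_{I\text{ independent}}b(I).
\]
\end{definition}

A hypergraph is perfect exactly when its maximal hyperedges are the maximal cliques of a perfect graph \cite{Lov,Chv}. Strongly balanced hypergraphs are perfect \cite{CCV}. The proofs below use only the definitions.

\subsection{Tensors, Couplings and the Competition Model}

For a tuple $\alpha=(i_1,\dots,i_t)$, let $[\alpha]=\{i_1,\dots,i_t\}$ and $z^\alpha=z_{i_1}\cdots z_{i_t}$. Empty products equal $1$. A supersymmetric tensor $A$ of order $t\ge2$ is \emph{carried by} $\HH$ if $A_{i\cdots i}=1$ for all $i$, $A_\alpha>0$ when $[\alpha]$ is a face, and $A_\alpha=0$ otherwise. For such a tensor and an input $b>0$, we study
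\begin{equation}\label{model}
\frac{dz_i}{d\tau}=z_i\big(b_i-F_i(z)\big),\qquad
F_i(z)=(Az^{t-1})_i=\sum_{\alpha\in\VV^{t-1}}A_{i\alpha}z^\alpha .
\end{equation}
As in \cite{Zhao}, indices may repeat. A hyperedge is thus a group within which all $t$-tuples interact, and its size is unrelated to $t$. To compare different orders, we need a rule that assigns weights at all orders at once.

\begin{definition}\label{def:coupling}
A \emph{coupling} is a function $\kappa$ on nonempty subsets of $\VV$ that equals $1$ on singletons, exceeds $1$ on all other faces, and vanishes on nonfaces. Its tensor of order $t$ is $A_\alpha=\kappa([\alpha])$. It is \emph{subadditive} if
\begin{equation}\label{subadd}
\kappa(T)\le\sum_{j\in J}\kappa(T\cup\{j\})
\end{equation}
whenever $T$ is a face with $|T|\ge2$ and $J$ meets every hyperedge containing $T$.
\end{definition}

There are two direct ways to place the model of \cite{Zhao} on a hypergraph. The \emph{flat} coupling has $\kappa(T)=k>1$ on all faces with $|T|\ge2$. An \emph{additive} coupling gives each hyperedge a weight $k_e>1$ and superposes the groups:
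\[
\kappa(T)=\sum_{e\supseteq T}k_e\qquad(|T|\ge2).
\]
For $\EE=\{\VV\}$, both give the VWTA model of \cite{Zhao}. If $\HH$ is \emph{linear}, meaning that two hyperedges share at most one node, then the flat coupling is additive.

Additive couplings are subadditive, since the right side of \eqref{subadd} is then $\sum_{e\supseteq T}k_e|e\cap J|$. So is every coupling that is nondecreasing on faces, including the flat one, since $T\cup\{j\}$ is a face for some $j\in J$.

\subsection{Equilibria and Their Stability}

The \emph{winner set} of an equilibrium is its support. A \emph{sink} is an equilibrium in $\R^n_+$ whose Jacobian is Hurwitz. Define the potential and its associated quadratic form by
\[
\Phi(z)=b^\top z-\frac1tAz^t,\qquad Q_z(v)=v^\top(Az^{t-2})v,
\]
where $Az^t=\sum_\alpha A_\alpha z^\alpha$ and $(Az^{t-2})_{ij}=\sum_\alpha A_{ij\alpha}z^\alpha$. The first lemma is standard.

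\begin{lemma}\label{lem:grad}
Let $A$ be carried by $\HH$, and let $b>0$.
\begin{enumerate}
\item[(i)] Every trajectory in $\R^n_+$ converges to an equilibrium, and $\Phi$ is nondecreasing along it.
\item[(ii)] An equilibrium $z$ with winner set $S$ is a sink if and only if $Q_z$ is positive definite on $\R^S$ and $b_j<F_j(z)$ for all $j\notin S$. Its Jacobian has a positive eigenvalue if $Q_z(v)<0$ for some $v\in\R^S$, or if $b_j>F_j(z)$ for some $j\notin S$.
\item[(iii)] The initial states that converge to an equilibrium with a positive eigenvalue form a Lebesgue null set.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Trajectories are bounded because $F_i(z)\ge z_i^{t-1}$. Supersymmetry gives $\nabla\Phi=b-F$. The substitution $z_i=u_i^2$ turns \eqref{model} into $\dot u=\frac14\nabla_u\Phi(u_1^2,\dots,u_n^2)$. Bounded trajectories of a real analytic gradient flow converge \cite{Loj}.

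(ii) The Jacobian is block triangular. The loser block is diagonal with entries $b_j-F_j(z)$. The winner block is $-(t-1)\operatorname{diag}(z_S)(Az^{t-2})_{SS}$. It is similar to a symmetric matrix congruent to $-(Az^{t-2})_{SS}$.

(iii) By the center-stable manifold theorem \cite{Shub}, each such equilibrium has an open neighborhood $U\subset\R^n$ such that the points whose forward orbits stay in $U$ lie in a $C^1$ manifold of positive codimension. Countably many of these neighborhoods cover all such equilibria. A trajectory converging to one of them lies in one of the corresponding manifolds at some integer time. Flow maps are local diffeomorphisms, so the preimages of these manifolds are null.
\end{proof}

\begin{lemma}\label{lem:sink}
Let $A$ be carried by $\HH$. Suppose that $z\ge0$ has support $S$ and that $Q_z$ is positive definite on $\R^S$. Then, for a nonempty open set of inputs, there is a sink whose winner set contains $S$. If $S$ is dominating, the winner set can be taken equal to $S$.
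\end{lemma}

\begin{proof}
Among the nodes neither in $S$ nor adjacent to it, choose a maximal independent set $I$, and replace $z$ by $z+\one_I$. This adds an identity block to the matrix of $Q_z$ and makes the support dominating. Hence $F_j(z)>0$ for all $j$. Put $b_j=F_j(z)$ on the support and $b_j=F_j(z)/2$ elsewhere. Then $z$ is a sink by Lemma~\ref{lem:grad}. By the implicit function theorem in $\R^{S\cup I}$, it persists with the same support for nearby inputs.
\end{proof}

Rescaling $z$ makes all these inputs exceed $1$, as is assumed in \cite{Zhao}.

For an independent set $I$, let $z^I$ have entries $b_i^{1/(t-1)}$ on $I$ and $0$ elsewhere. Given a coupling, consider the inequalities
\begin{equation}\label{invade}
b_j<\sum_{i\in I}\kappa(\{i,j\})\,b_i\qquad\text{for all }j\notin I .
\end{equation}
They do not involve $t$.

\begin{definition}\label{def:pairwise}
A coupling \emph{has the pairwise outcomes at order $t$} if the following hold for every $b>0$.
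\begin{enumerate}
\item[(P1)] The sinks are exactly the points $z^I$ with $I$ independent and satisfying \eqref{invade}.
\item[(P2)] Almost every positive initial state converges to some $z^I$ with $I$ independent and satisfying the nonstrict form of \eqref{invade}.
\end{enumerate}
\end{definition}

For $b$ outside finitely many hyperplanes, the limits in (P2) are the sinks in (P1).

\begin{lemma}\label{lem:excl}
Fix a coupling and an order $t$. Suppose that for every $z\ge0$ whose support $S$ is not independent, there is $v\in\R^S$ with $Q_z(v)<0$. Then the coupling has the pairwise outcomes at order $t$. This is always the case for $t=2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:grad}, equilibria with adjacent winners are not sinks, and together they attract a null set. Now let $z$ have independent support $I$. The only faces inside $I$ are singletons, so
\[
F_i(z)=z_i^{t-1}\quad(i\in I),\qquad
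F_j(z)=\sum_{i\in I}\kappa(\{i,j\})z_i^{t-1}\quad(j\notin I),
\]
and $Q_z(v)=\sum_{i\in I}z_i^{t-2}v_i^2$ on $\R^I$. Thus $z^I$ is the only equilibrium with support $I$, and Lemma~\ref{lem:grad} gives (P1) and (P2).

If $t=2$ and $i,j\in S$ are adjacent, then $Q_z(\one_{\{i\}}-\one_{\{j\}})=2-2\kappa(\{i,j\})<0$.
\end{proof}

\subsection{Two Properties of Odd Cycles}

At order two, moving activity from one winner to an adjacent one always exposes an instability. At higher orders this move can fail, because it changes the total activity of other contested groups. We need a move that preserves all these totals at once. The next proposition provides it. It is closely related to the theorem of Crama, Hammer and Ibaraki \cite{CHI} that the nonsingular submatrices of a strongly unimodular matrix can be permuted to triangular form. We give a direct proof.

\begin{proposition}\label{prop:switch}
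Let $\HH$ be strongly balanced, and let $S\subseteq\VV$ not be independent. Then there are disjoint nonempty sets $I_+,I_-\subseteq S^\circ$ such that every $e\in\EE_S$ either misses both sets or contains exactly one node of each.
\end{proposition}

\begin{proof}
Borrowing a term from coding theory, call a nonempty $R\subseteq S^\circ$ a \emph{stopping set} if no $e\in\EE_S$ meets it in exactly one node. The set $S^\circ$ is a stopping set. Let $R$ be a minimal one.

Let $\Gamma$ be the graph on $R$ whose edges are the two-element sets of the form $e\cap R$ with $e\in\EE_S$. Represent each edge by one such hyperedge. Different edges have different representatives, and a representative contributes no chord to a cycle whose nodes lie in $R$. Hence $\Gamma$ has no odd cycle. Fix a proper two-coloring of $\Gamma$.

\emph{Step 1. Each $e\in\EE_S$ meets each component $C$ of $\Gamma$ in at most two nodes, and two such nodes have different colors.}
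Suppose that $|e\cap C|\ge3$. Delete leaves from a spanning tree of $C$, one at a time, until exactly three nodes of $e$ remain. Two of them have the same color, so the tree path between them has even length. The hyperedge $e$, which is not a representative, closes this path to an odd cycle. Its only possible chord joins $e$ to the third node. This contradicts strong balance.

If $e\cap C$ consists of two nodes of the same color, then $e$ is again not a representative. A path between these nodes closes to an odd cycle without chords, which is also impossible.

\emph{Step 2. The graph $\Gamma$ is connected.}
Suppose not, and let $C$ be a component. By minimality, $R\setminus C$ is not a stopping set, so some $f\in\EE_S$ has exactly one node $c$ in $R\setminus C$. Since $R$ is a stopping set, $f$ meets $C$. It cannot meet $C$ in a single node, for then $f\cap R$ would be an edge of $\Gamma$ leaving $C$. By Step 1, $f\cap R=\{a,a',c\}$, where $a,a'\in C$ have different colors.

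Make one such choice for each $C$, and iterate the map that sends $C$ to the component of $c$. We obtain distinct components $C_1,\dots,C_q$ with $q\ge2$ and hyperedges $f_1,\dots,f_q$ such that
\[
f_s\cap R=\{a_s,a_s',c_{s+1}\},\qquad a_s,a_s',c_s\in C_s,
\]
with indices modulo $q$. The $f_s$ are distinct, since $C_s$ is the only component that $f_s$ meets twice. None of them is a representative.

Let $P_s$ be a shortest path in $\Gamma$ from $c_s$ to $\{a_s,a_s'\}$, possibly a single node. Name the nodes so that it ends at $a_s$. It then avoids $a_s'$. Therefore
\[
P_1,f_1,P_2,f_2,\dots,P_q,f_q
\]
is a cycle without chords. Replacing $P_1$ by a path in $C_1$ from $c_1$ to $a_1'$ gives a second cycle, whose only possible chord is $(a_1,f_1)$. Since $a_1$ and $a_1'$ have different colors, the two cycles have lengths of different parity. One of them contradicts strong balance.

By Steps 1 and 2 and the stopping property, every $e\in\EE_S$ either misses $R$ or meets it in two nodes of different colors. The second case occurs because $R\subseteq S^\circ$. Take $I_+$ and $I_-$ to be the color classes.
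\end{proof}

On an odd cycle with fewer than two chords, the group totals instead control every coordinate.

\begin{proposition}\label{prop:cycle}
Let a cycle of odd length $\ell$ have node set $S$, hyperedges $e_1,\dots,e_\ell$ and at most one chord. Then
\[
\|v\|^2\le9\ell^2\sum_{s=1}^\ell v(e_s)^2\qquad\text{for all }v\in\R^S .
\]
\end{proposition}

\begin{proof}
Number the nodes $1,\dots,\ell$ along the cycle so that the chord, if present, is $(c,e_\ell)$. Put $L=\sum_s|v(e_s)|$. For $s<\ell$ we have $v(e_s)=v_s+v_{s+1}$. Hence, for every $s$,
\[
v_s=(-1)^{s-1}v_1+r_s,\qquad |r_s|\le L-|v(e_\ell)| .
\]
Let $\epsilon=1$ if there is a chord. Otherwise let $\epsilon=0$, with $c$ arbitrary. Since $\ell$ is odd,
\[
v(e_\ell)=v_\ell+v_1+\epsilon v_c=(2\pm\epsilon)v_1+r_\ell+\epsilon r_c .
\]
Thus $|v_1|\le2L$ and $|v_s|\le3L$. So $\|v\|^2\le9\ell L^2$, and the Cauchy--Schwarz inequality finishes the proof.
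\end{proof}

\section{The invariance of stable outcomes}\label{sec:main}

We now characterize the hypergraphs on which the order has no effect on the stable winner sets. For an additive coupling,
\[
Az^t=\sum_iz_i^t+\sum_{e\in\EE}k_e\Big(z(e)^t-\sum_{i\in e}z_i^t\Big).
\]
Write $m=t-2$. If $z$ has support $S$ and $v\in\R^S$, differentiating twice gives
\begin{equation}\label{Qadd}
Q_z(v)=\sum_{i\in S}z_i^mv_i^2+\sum_{e\in\EE_S}k_e\Big(z(e)^mv(e)^2-\sum_{i\in e\cap S}z_i^mv_i^2\Big).
\end{equation}
Hyperedges outside $\EE_S$ contribute zero.

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\HH$ is strongly balanced.
\item[(b)] Every subadditive coupling has the pairwise outcomes at every order $t\ge2$.
\item[(c)] For at least one additive coupling, all sinks have independent winner sets, at every order and for every input.
\end{enumerate}
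More precisely, suppose that $\HH$ has a cycle of odd length $\ell$ with at most one chord. Take any additive coupling, with weights in $[k_{\min},k_{\max}]$, and any order
\begin{equation}\label{order}
t\ge2+\log_2\big(9\ell^2\Delta\,k_{\max}/k_{\min}\big).
\end{equation}
Then, for a nonempty open set of inputs, there is a sink at which all nodes of the cycle are winners.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Let $z\ge0$ have a support $S$ that is not independent. Take $I_+,I_-$ from Proposition~\ref{prop:switch}, and put $v=\one_{I_+}-\one_{I_-}$ and $M=Az^{t-2}$. Then
\[
M_{ij}=\sum_{\alpha\in S^{t-2}}\kappa([\alpha]\cup\{i,j\})\,z^\alpha .
\]
A hyperedge containing two nodes of $I_+$ would belong to $\EE_S$, which the proposition excludes. So $M_{ij}=0$ for distinct $i,j\in I_+$. For $i\in I_+$ it follows that
\[
(Mv)_i=\sum_{\alpha\in S^{t-2}}z^\alpha\Big[\kappa(T_\alpha)-\sum_{j\in I_-}\kappa(T_\alpha\cup\{j\})\Big],
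\qquad T_\alpha=[\alpha]\cup\{i\}.
\]
There are three kinds of terms.
\begin{itemize}
\item If $T_\alpha$ is not a face, the bracket is zero.
\item If $T_\alpha$ is a face with at least two nodes, every hyperedge containing it lies in $\EE_S$ and contains $i$. Each such hyperedge therefore meets $I_-$. The bracket is nonpositive by \eqref{subadd}.
\item Exactly one tuple has $T_\alpha=\{i\}$. Since $i\in S^\circ$, some hyperedge of $\EE_S$ contains $i$, and hence also some $j\in I_-$. The bracket is at most $1-\kappa(\{i,j\})<0$.
\end{itemize}
Thus $v_i(Mv)_i<0$ on $I_+$. The same argument applies on $I_-$. Hence $Q_z(v)<0$, and Lemma~\ref{lem:excl} gives (b).

(b)$\Rightarrow$(c) holds because additive couplings are subadditive.

(c)$\Rightarrow$(a) follows from the last assertion, which we now prove. Let $S$ be the node set of the cycle, and put $z=\one_S$. Each hyperedge of the cycle has $z(e_s)\ge2$. By \eqref{Qadd}, Proposition~\ref{prop:cycle} and \eqref{order},
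\[
Q_z(v)\ge\|v\|^2+k_{\min}2^{t-2}\sum_sv(e_s)^2-k_{\max}\Delta\|v\|^2\ge\|v\|^2
\]
for all $v\in\R^S$. Lemma~\ref{lem:sink} provides the sink.
\end{proof}

\begin{remark}
The bound \eqref{order} depends on the weights only through their ratio. Scaling up the lateral inhibition therefore cannot restore invariance. For $\EE=\{\VV\}$, statement (b) recovers the VWTA regime of \cite{Zhao} at all orders, with convergence from almost every initial state.
\end{remark}

\begin{remark}
The vector $v$ in the proof does not depend on $t$. Hence (a)$\Rightarrow$(b) also holds for mixtures of orders. Let $F(z)=\sum_ta_tA^{(t)}z^{t-1}$ be a finite sum with $a_t>0$, where all $A^{(t)}$ come from one subadditive coupling. The same proof applies, with the rate $z^I_i$ of a winner now determined by $\sum_ta_t(z_i^I)^{t-1}=b_i$. The inequalities \eqref{invade} are unchanged.
\end{remark}

\section{The order at which invariance is lost}\label{sec:order}

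This section describes what replaces invariance when the hypergraph is not strongly balanced. Call a set \emph{attainable at order $t$} if it is the winner set of a sink for some input $b>0$.

\begin{theorem}\label{thm:rank}
Fix an additive coupling on any hypergraph.
\begin{enumerate}
\item[(i)] A set that is attainable at order $t$ is attainable at every higher order.
\item[(ii)] A set $S$ is attainable at some order if and only if it is dominating and the vectors $\one_{e\cap S}$, $e\in\EE_S$, span $\R^{S^\circ}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:grad} and~\ref{lem:sink}, $S$ is attainable exactly when it is dominating and $Q_z$ is positive definite on $\R^S$ for some $z$ with support $S$. Put $d_i=\sum_{e\in\EE_S,\,e\ni i}k_e$, so that $d_i>1$ on $S^\circ$. Formula \eqref{Qadd} becomes
\begin{equation}\label{Qsplit}
Q_z(v)=\sum_{e\in\EE_S}k_ez(e)^mv(e)^2-\sum_{i\in S^\circ}(d_i-1)z_i^mv_i^2+\sum_{i\in S\setminus S^\circ}z_i^mv_i^2 .
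\end{equation}

(i) Put $\tilde z_i=z_i^{m/(m+1)}$ on $S$ and $\tilde z_i=0$ elsewhere. Then $\tilde z_i^{m+1}=z_i^m$ on $S$. Also $\tilde z(e)^{m+1}\ge z(e)^m$ for $e\in\EE_S$, because powers with exponent in $[0,1]$ are subadditive on positive numbers. So the form at $\tilde z$ and order $t+1$ is at least the form at $z$ and order $t$.

(ii) If the vectors do not span, some nonzero $v\in\R^{S^\circ}$ has $v(e)=0$ for all $e\in\EE_S$. Then \eqref{Qsplit} is negative for every $z$ and $m$. If they span, $\sum_{e\in\EE_S}v(e)^2$ is positive definite in the coordinates of $S^\circ$. For $z=\one_S$ we have $z(e)^m\ge2^m$ on $\EE_S$, so \eqref{Qsplit} is positive definite for large $m$.
\end{proof}

\begin{remark}
In particular, $|S^\circ|\le|\EE_S|$ at every sink. The contested hyperedges play the role of the limiting factors in the competitive exclusion principle \cite{Levin}. Part (ii) says that, apart from domination, rank is the only obstruction that survives at high order.
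\end{remark}

For graphs the transition can be located exactly. The \emph{vector chromatic number} \cite{KMS} is the least $\chi\ge2$ for which there are unit vectors $u_i$ with $\langle u_i,u_j\rangle\le-1/(\chi-1)$ on every edge. It is the value of a semidefinite program, and it exceeds $2$ exactly when the graph is not bipartite. On a graph, every coupling is additive.

\begin{theorem}\label{thm:graph}
Let $\HH$ be a connected nonbipartite graph with vector chromatic number $\chi$, and put
\[
t_c=2+\log_2\frac{\chi-1}{\chi-2}.
\]
\begin{enumerate}
\item[(i)] If $t<t_c$, every coupling with all $k_e>(1-2^{t-t_c})^{-1}$ has the pairwise outcomes at order $t$.
\item[(ii)] If $t>t_c$, then for every $k>1$ there are weights $k_e\ge k$ and a nonempty open set of inputs for which all neurons coexist at a sink.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\rho=2^{t-t_c}=2^m(\chi-2)/(\chi-1)<1$, and take optimal vectors $u_i$. On an edge, $\|u_i+u_j\|^2\le2(\chi-2)/(\chi-1)$ and $(z_i+z_j)^m\le2^{m-1}(z_i^m+z_j^m)$. Therefore
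\[
(z_i+z_j)^m\|u_i+u_j\|^2\le\rho\,(z_i^m+z_j^m).
\]
Let $z$ have a support $S$ that is not independent. Define $v^{(a)}\in\R^{S^\circ}$ by letting $v_i^{(a)}$ be the $a$th coordinate of $u_i$. Summing \eqref{Qadd} over $a$ gives, with $d_i$ as above,
\[
\sum_aQ_z(v^{(a)})\le\sum_{i\in S^\circ}z_i^m\big(1-(1-\rho)d_i\big)<0 .
\]
Some term on the left is negative, and Lemma~\ref{lem:excl} applies.

(ii) Here $m\ge1$. For $e=\{i,j\}$, put $q_e(v)=2^m(v_i+v_j)^2-v_i^2-v_j^2$. We claim that $\sum_e\mu_eq_e$ is positive definite for some $\mu\ge0$. The argument is a form of the semidefinite duality for $\chi$; compare \cite{Gal}.

If the claim fails, separate the convex cone generated by the $q_e$ from the open cone of positive definite forms. This gives a nonzero positive semidefinite matrix $X$ with $\langle X,q_e\rangle\le0$ for all $e$. Write $X_{ij}=\langle w_i,w_j\rangle$. On every edge,
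\[
2\langle w_i,w_j\rangle\le-(1-2^{-m})\big(\|w_i\|^2+\|w_j\|^2\big).
\]
If $w_i=0$, then $w_j=0$ for all neighbors $j$. Since the graph is connected and $X\ne0$, no $w_i$ vanishes. The normalized vectors have inner products at most $-(1-2^{-m})$ on all edges. Hence $1/(\chi-1)\ge1-2^{-m}$, which means $t\le t_c$. This contradiction proves the claim.

Now put $k_e=k+L\mu_e$. At $z=\one$,
\[
Q_z(v)=\|v\|^2+k\sum_eq_e(v)+L\sum_e\mu_eq_e(v),
\]
which is positive definite for large $L$. Apply Lemma~\ref{lem:sink}.
\end{proof}

\begin{remark}
At order three the dividing value is $\chi=3$. For an odd cycle of length $\ell$, one has $\chi=1+1/\cos(\pi/\ell)$, and so
\[
t_c=2-\log_2\big(1-\cos(\pi/\ell)\big)=2\log_2\ell+O(1).
\]
By part (i), a flat coupling with $k>2$ has the pairwise outcomes whenever $t\le t_c-1$. On these graphs, \eqref{order} is therefore sharp up to an additive constant.
\end{remark}

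\section{The dominant outcome for arbitrary weights}\label{sec:perfect}

We now allow the entries of the tensor to vary freely. Call a maximizer of $\Phi$ on $\R^n_+$ a \emph{dominant outcome}. Dominant outcomes exist and are equilibria. They are the states favored by weak fluctuations. Indeed, the diffusion
\[
dz_i=\big(z_i(b_i-F_i(z))+\varepsilon\big)\,d\tau+\sqrt{2\varepsilon z_i}\,dB_i
\]
has generator $\varepsilon e^{-\Phi/\varepsilon}\sum_i\partial_i(z_ie^{\Phi/\varepsilon}\partial_i)$. Its reversible density is proportional to $e^{\Phi/\varepsilon}$ and concentrates on the dominant outcomes as $\varepsilon\to0$.

\begin{theorem}\label{thm:perfect}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\HH$ be perfect. Let $A$ be any tensor of order $t\ge2$ carried by $\HH$ whose nonzero off-diagonal entries exceed $1$. For every $b>0$, the dominant outcomes are exactly the points $z^I$ for which $I$ maximizes $\sum_{i\in I}b_i^{t/(t-1)}$ among independent sets.
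\item[(ii)] Let $\HH$ not be perfect. Then the inputs $b>0$ with $\nu^*(b)>\nu(b)$ form a nonempty open set. Fix such an input and a bound $K$. For all sufficiently large $t$ and every order-$t$ tensor carried by $\HH$ with entries at most $K$, every dominant outcome has two adjacent winners.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $w_i=b_i^{t/(t-1)}$. If $z$ has independent support $I$, then
\begin{equation}\label{indep}
\Phi(z)=\sum_{i\in I}\Big(b_iz_i-\frac{z_i^t}{t}\Big)\le\frac{t-1}{t}\,w(I),
\end{equation}
with equality exactly at $z=z^I$.

(i) By perfection and linear programming duality, there are numbers $y_e\ge0$ with
\[
W_i:=\sum_{e\ni i}y_e\ge w_i,\qquad\sum_ey_e=\nu(w).
\]
For $z\ge0$, put $s_e=\sum_{i\in e}z_iW_i^{-1/t}$. Since $b_i\le W_i^{1-1/t}$, Young's inequality gives
\[
b^\top z\le\sum_ey_es_e\le\frac{t-1}{t}\,\nu(w)+\frac1t\sum_ey_es_e^t .
\]
Expand $\sum_ey_es_e^t=\sum_\alpha c_\alpha z^\alpha$. For $\alpha=(i_1,\dots,i_t)$, the coefficient is
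\[
c_\alpha=\frac{\sum_{e\supseteq[\alpha]}y_e}{(W_{i_1}\cdots W_{i_t})^{1/t}} .
\]
It vanishes unless $[\alpha]$ is a face. The numerator is at most each $W_{i_s}$, so $c_\alpha\le1$. Consequently
\[
\Phi(z)\le\frac{t-1}{t}\,\nu(w)-\frac1t\sum_\alpha(A_\alpha-c_\alpha)z^\alpha ,
\]
and every term of the last sum is nonnegative. If the support of $z$ contains adjacent nodes $i,j$, the term $\alpha=(i,j,\dots,j)$ is positive. Comparison with \eqref{indep} proves (i).

(ii) A nonintegral vertex $x$ of $P$ lies outside the convex hull of the indicators of independent sets. So $c^\top x>\max_Ic(I)$ for some $c\in\R^n$. Subsets of independent sets are independent, so the inequality persists when $c$ is replaced by its positive part. By continuity it holds for some $b>0$. The set of inputs with $\nu^*(b)>\nu(b)$ is thus nonempty, and it is open.

For such an input, let $x\in P$ be optimal. Since $Ax^t\le K\sum_ex(e)^t\le K|\EE|$,
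\[
\max\Phi\ge\nu^*(b)-K|\EE|/t .
\]
By \eqref{indep}, states with independent support have potential at most $\nu(w)$, which tends to $\nu(b)$ as $t\to\infty$. For large $t$ none of them is dominant.
\end{proof}

\begin{remark}
Let $\HH$ consist of the maximal cliques of a graph, and let all inputs and all nonzero entries of $A$ equal $1$. Maximizing $\Phi$ then amounts to minimizing the density of $t$-cliques in blow-ups of the graph. This is the Motzkin--Straus problem for $t=2$ \cite{MS}, and Nikiforov's pentagon \cite{Nik} is an instance of (ii). Part (i) covers unequal inputs and unequal weights. With equal inputs, it says that the dominant winner sets are the maximum independent sets at every order.
\end{remark}

\section{Application: A Distributed Selection Protocol}\label{sec:app}

In \eqref{model}, each neuron uses only its own input and the rates of the neurons adjacent to it. The system is therefore a distributed selection protocol, as proposed in \cite{Zhao}. On a strongly balanced hypergraph, Theorem~\ref{thm:main} shows that raising the order removes none of its poor sinks. Nevertheless, high order steers the trajectories away from them. The next result needs neither a condition on cycles nor strong lateral inhibition.

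\begin{theorem}\label{thm:select}
For every $K\ge2$ there is a constant $C$, depending only on $K$, with the following property. Let the degrees and hyperedge sizes of $\HH$ be at most $K$, and let $A$ be a tensor of order $t\ge2$ carried by $\HH$. Suppose that the nonzero entries of $A$, the inputs $b_i$ and the initial rates $z_i(0)$ all lie in $[1/K,K]$. Then the limit $z^\infty$ of the trajectory satisfies
\[
z^\infty(e)\le K^{2/(t-1)}\quad(e\in\EE),\qquad
b^\top z^\infty\ge\Big(1-\frac{C}{\log t}\Big)\nu^*(b).
\]
\end{theorem}

\begin{proof}
\emph{Step 1. Bounds that are uniform in the order.}
For $i\in e$ we have $F_i(z)\ge z(e)^{t-1}/K$. Summing \eqref{model} over $i\in e$ and comparing scalar equations gives $z(e)\le g(\tau)$ for every $e$, where
\[
\dot g=g\big(K-g^{t-1}/K\big),\qquad g(0)=K^2 .
\]
The function $g$ is nonincreasing and tends to $K^{2/(t-1)}\ge1$. This proves the first assertion. Integrating $\dot g/g$ gives
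\[
\int_0^\tau g^{t-1}\le K^2\tau+2K\log K .
\]
Moreover $F_i(z)\le K\sum_{e\ni i}z(e)^{t-1}\le K^2g^{t-1}$. Integrating $\dot z_i/z_i\ge-F_i$ and using $z(e)\le K^2$, we find $C_1>0$, depending only on $K$, such that at time $\tau$
\begin{equation}\label{share}
z_i/z(e)\ge\exp\big(-C_1(1+\tau)\big)\qquad(i\in e).
\end{equation}

\emph{Step 2. One number per hyperedge bounds the inhibition.}
When $[\alpha]$ is a face, let $c_\alpha$ be $A_\alpha$ divided by the number of hyperedges containing $[\alpha]$. Then $K^{-2}\le c_\alpha\le K$, and
\[
Az^t=\sum_ef_e(z),\qquad f_e(z)=\sum_{\alpha\in e^t}c_\alpha z^\alpha,\qquad F_i=\frac1t\sum_{e\ni i}\partial_if_e .
\]
Fix $e$ and $z>0$. Draw the $t$ entries of $\alpha$ independently from $e$, with probabilities $p_i=z_i/z(e)$. Let $N_i$ count the entries equal to $i$. Then
\[
f_e=z(e)^t\,\mathbb E[c_\alpha],\qquad z_i\,\partial_if_e=z(e)^t\,\mathbb E[c_\alpha N_i].
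\]
Since $N_i$ is binomial, $\mathbb E|N_i-tp_i|\le\sqrt{tp_i}$. Hence
\[
\mathbb E[c_\alpha N_i]\le tp_i\,\mathbb E[c_\alpha]+K\sqrt{tp_i}
\le tp_i\,\mathbb E[c_\alpha]\Big(1+\frac{K^3}{\sqrt{tp_i}}\Big).
\]
Put
\[
y_e=z(e)^{t-1}\mathbb E[c_\alpha],\qquad T=\frac{\log t}{2C_1},\qquad\theta=K^3\exp(C_1/2)\,t^{-1/4}.
\]
By \eqref{share}, $tp_i\ge\exp(-C_1)\sqrt t$ up to time $T$. Therefore
\begin{equation}\label{price}
F_i(z)\le(1+\theta)\sum_{e\ni i}y_e\qquad(0\le\tau\le T).
\end{equation}

\emph{Step 3. Comparison with an optimal packing.}
Young's inequality gives $z(e)^{t-1}\le\frac{t-1}{t}z(e)^t+\frac1t$. Also $\frac{d}{d\tau}\one^\top z=b^\top z-Az^t$ and $|\EE|\le Kn$. Thus
\[
\sum_ey_e\le\frac{t-1}{t}Az^t+\frac{K^2n}{t}
=\Phi(z)-\frac{d}{d\tau}\one^\top z+\frac{K^2n}{t}.
\]
Let $x\in P$ satisfy $b^\top x=\nu^*(b)$. By \eqref{price} and $x(e)\le1$,
\[
\frac{d}{d\tau}\sum_ix_i\log z_i=\nu^*(b)-x^\top F(z)\ge\nu^*(b)-(1+\theta)\sum_ey_e
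\]
on $[0,T]$. Integrate over this interval. We have $0\le x_i\le1$, $z_i(T)/z_i(0)\le K^3$, $\one^\top z(0)\le Kn$ and $\Phi(z)\le\Phi(z^\infty)$. It follows that
\[
\nu^*(b)\le\frac{3n\log K}{T}+(1+\theta)\Big(\Phi(z^\infty)+\frac{Kn}{T}+\frac{K^2n}{t}\Big).
\]
Finally, $\one/K\in P$, so $n\le K^2\nu^*(b)$. Rearranging yields
\[
b^\top z^\infty\ge\Phi(z^\infty)\ge\Big(1-\theta-\frac{K^2(3\log K+K)}{T}-\frac{K^4}{t}\Big)\nu^*(b).
\]
Each error term is at most a constant depending on $K$, divided by $\log t$.
\end{proof}

\begin{remark}
Step 3 is the usual logarithmic comparison for multiplicative updates. Such updates solve packing problems when they are driven by a convex penalty \cite{KMT,AK}. Here $Az^t$ need not be convex, and the system may have many sinks. Steps 1 and 2 show that the comparison remains valid long enough for $\Phi$ to rise above the poor ones.
\end{remark}

\begin{corollary}\label{cor:select}
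Assume the bounds of Theorem~\ref{thm:select}, with $K$ fixed.
\begin{enumerate}
\item[(i)] Let $\HH$ be strongly balanced, and let $A$ come from a subadditive coupling. For almost every initial state in $[1/K,K]^n$, the winners form an independent set $I$ with $b(I)\ge(1-C'/\log t)\nu(b)$, where $C'$ depends only on $K$. For fixed $\HH$ and $b$ and all large $t$, this gives $b(I)=\nu(b)$.
\item[(ii)] Fix a perfect $\HH$ and an input with a unique maximum-weight independent set $I$. Then $z^\infty\to\one_I$ as $t\to\infty$, uniformly in the tensor and the initial state.
\item[(iii)] Fix $\HH$ and $b$ with $\nu^*(b)>\nu(b)$. For all large $t$, every trajectory from $[1/K,K]^n$ ends with two adjacent winners.
\end{enumerate}
\end{corollary}

\begin{proof}
If the limit has an independent winner set $I$, then it equals $z^I$, and $b^\top z^I\le K^{1/(t-1)}b(I)$. With Theorem~\ref{thm:select}, this proves (iii). With Theorem~\ref{thm:main} and $\nu^*\ge\nu$, it also proves the estimate in (i). The last claim of (i) follows because $b(I)$ takes finitely many values.

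In (ii), the points $K^{-2/(t-1)}z^\infty$ lie in the compact set $P$, and their values tend uniformly to $\nu^*(b)$. By perfection, $\one_I$ is the only point of $P$ with this value.
\end{proof}

\begin{remark}
Consider the network of \cite{Zhao} with a fixed $k>1$ and a fixed compact set of positive initial states. By (i), at every sufficiently high order almost every state in this set leads to a single winner with the largest input. In this sense VWTA turns into WTA as the order grows. This agrees with the numerical observation in \cite{Zhao} that VWTA required a larger $k$ at order five than at order three.
\end{remark}

\section{Examples}\label{sec:ex}

The following examples illustrate the theorems and the role of their hypotheses. All quadratic forms are computed from \eqref{Qadd}.

\begin{example}
Let $\HH$ be the Fano plane, with seven neurons and seven triples, and use the flat coupling. Any two neurons lie in exactly one triple. At $t=2$ the system is thus the all-to-all VWTA network, and almost every trajectory has one winner. At $t=3$, the identity $\sum_ev(e)^2=2\|v\|^2+(\one^\top v)^2$ gives
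\[
Q_{\one}(v)=(1+3k)\|v\|^2+3k(\one^\top v)^2 .
\]
With equal inputs, a multiple of $\one$ is an equilibrium. So all seven neurons coexist at a sink, however large $k$ is.
\end{example}

\begin{example}\label{ex:chord}
Let $\EE=\{\{1,2\},\{2,3\},\{1,2,3\}\}$. This hypergraph is perfect, but it has a cycle of length three with exactly one chord. Use the additive coupling with all $k_e=k>1$. By Theorem~\ref{thm:perfect}, every dominant outcome has one winner. At $t=6$, however,
\[
Q_{\one}(v)=\|v\|^2+k\,v^\top
\begin{pmatrix}95&97&81\\97&110&97\\81&97&95\end{pmatrix}v .
\]
The leading principal minors of the matrix are $95$, $1041$ and $7588$. Hence all three neurons coexist at a sink for suitable inputs.

The same function $\kappa$ is a coupling on the single hyperedge $\{1,2,3\}$, where it is not subadditive. So the hypothesis on the coupling in Theorem~\ref{thm:main}(b) cannot simply be dropped. Also, the flat coupling on $\EE$ is the all-to-all one, which has the pairwise outcomes at every order. So ``additive'' in Theorem~\ref{thm:main}(c) cannot in general be replaced by ``flat''.
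\end{example}

\begin{example}
For the pentagon, $t_c\approx4.39$. With the flat coupling, the least eigenvalue of $Q_{\one}$ is
\[
1+2k\big(2^{t-2}(1-\cos(\pi/5))-1\big).
\]
For $t\ge5$ it is positive for every $k$. For $t=4$ it is positive when $k\le2$, while Theorem~\ref{thm:graph} gives the pairwise outcomes when $k\ge4.24$. Thus Theorem~\ref{thm:graph}(i) does need a lower bound on the weights beyond $k_e>1$.
\end{example}

\begin{example}
Let the hyperedges be the rows and columns of an $N\times N$ array, with any subadditive coupling. Rows and columns alternate along a cycle, so the hypergraph is strongly balanced. The winner sets in (P2) are independent and dominating. Hence, at every order, almost every trajectory selects exactly one neuron in each row and each column. For fixed inputs and a fixed compact set of positive initial states, Corollary~\ref{cor:select} shows that at every sufficiently high order almost all of these states lead to an optimal assignment.
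\end{example}

\section{CONCLUSION}\label{sec:con}

For symmetric competition with strong lateral inhibition, order invariance is a property of the hypergraph. Stable winner sets are invariant for all subadditive couplings exactly when the hypergraph is strongly balanced. Dominant outcomes keep at most one winner per group, for all orders, inputs and weights, exactly when it is perfect. Even where the stable outcomes are invariant, the order changes their basins, and for data in fixed ranges high order leads to nearly optimal selection.

Several questions are not settled here. For the flat coupling on a hypergraph that is not linear, strong balance is sufficient for the pairwise outcomes at all orders, and perfection is necessary by Corollary~\ref{cor:select}(iii), but the exact class is unknown. Theorem~\ref{thm:graph} leaves out the case $t=t_c$, and we have no corresponding formula for larger hyperedges. We also do not know whether the rate $1/\log t$ in Theorem~\ref{thm:select} is optimal.

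\end{document}
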